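# Glauber Dynamics Reveals Hidden Variables: Optimal Selection and Exact Identification of Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recordings of a large system usually follow a few of its components over time and miss the rest. For Gaussian graphical models, recent work learns the graph from one trajectory of the Glauber dynamics when every node is recorded. We determine what can be learned when an unknown and unlimited number of nodes is hidden.

Thresholding a weighted correlogram of the observed jumps recovers the graph on the $p$ observed nodes from a trajectory of length $O(\Lambda\kappa^{-2}\log(e/\kappa)\log p)$. Here $\kappa$ is the weakest observed edge and $\Lambda$ bounds the norm of the normalized precision matrix. No sparsity, low rank, incoherence or mixing is required, and a lower bound matches all three parameters up to a universal constant. We then prove that the law of the trajectory of a single coordinate determines every connected Gaussian graphical model, including the number of hidden nodes and all their edges, with no exceptional parameter values. When the observed-to-hidden block has full column rank, we recover the whole model in polynomial time.

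## 1 Introduction

Measurements of neural circuits, markets and physical systems come as time series, and they rarely cover the whole system. Two recorded units may move together because they interact or because both respond to something unrecorded. Independent samples from a Gaussian model cannot separate these explanations, so methods for such data restrict how many hidden variables there are or how strongly they act. A trajectory carries more information, because a direct effect is immediate while an indirect one must wait for an intermediate unit to change. We study how far this information reaches under the Glauber dynamics, the standard model of a system whose units update one at a time. How long must we record to find the direct interactions among the observed units? And how much of the unrecorded network does the recording determine?

### 1.1 Related Work

Let $\Theta\succ0$ be a precision matrix on a finite set $V=O\cup H$, with $p=|O|$ observed nodes and $N=|V|$ nodes in all. Its normalized version is
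$$R_{kl}=\Theta_{kl}/\sqrt{\Theta_{kk}\Theta_{ll}}.$$
Distinct nodes $k,l$ are adjacent when $R_{kl}\ne0$. Independent samples of the observed coordinates determine only the Schur complement $\Theta_{OO}-\Theta_{OH}\Theta_{HH}^{-1}\Theta_{HO}$.

Chandrasekaran et al. (2012) separate its two terms when the first is sparse, the second has low rank, and the two are incoherent. Their guarantee needs at least order $p$ samples. Wainwright (2012) questioned this sample size and asked whether the incoherence conditions can be relaxed. Logarithmically many samples suffice if the effect of the hidden variables is entrywise small (Ren and Zhou, 2012). Some restriction is unavoidable with independent data, since the Schur complement does not determine $\Theta_{OO}$.

Learning from the Glauber dynamics was introduced for Ising models by Bresler et al. (2018), who test edges using updates that occur close together in time. Gaitonde et al. (2025) treat binary Markov random fields of bounded degree. They point out that their test still finds the subgraph on the observed nodes when other nodes are hidden. Theirs is the closest earlier result with hidden variables that we know of.

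The Gaussian problem was taken up by Tirukkonda et al. (2024). Shen et al. (2026) remove the dependence on the mixing time, with a trajectory length polynomial in the degree and in the inverse edge strength. Tirukkonda and Dasarathy (2026) ask whether the benchmark $\kappa^{-2}\log p$ for independent samples can be reached from a trajectory, and they obtain the optimal dependence on $\kappa$ without mixing. These Gaussian results are formulated for fully observed chains.

Less is known about the hidden nodes themselves. Dunn and Roudi (2013) infer their couplings in kinetic Ising models by mean-field approximations. Jin and Huang (2025) identify latent components of Hawkes processes that have suitable observed surrogates.

### 1.2 Contribution

We answer both questions for the stationary Gaussian Glauber dynamics. First, the minimax trajectory length for selecting the graph on $O$ is of exact order
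$$\frac{\Lambda\,\log(e/\kappa)\,\log p}{\kappa^2}$$
(Theorems 1 and 2). It does not depend on the number of hidden nodes, on the degrees, or on the smallest eigenvalue of $R$.

Second, the observed law determines everything connected to the observed nodes, up to the names, signs and scales of the hidden variables (Theorem 3). This holds for every precision matrix, including those with tied weights and symmetries. Under a rank condition, the recovery takes polynomial time (Theorem 4).

Several ingredients are classical.

- The view of the Gaussian Gibbs sampler as a product of projections appears in Amit (1991).
- The triangular identity in Lemma 1 is known for the Kaczmarz algorithm (Haller and Szwarc, 2005).
- Our statistic is a cross-correlogram (Perkel et al., 1967), weighted by a high-order boundary kernel.
- The passage from an error bound to sign recovery by hard thresholding follows Lounici (2008) and, for latent graphical models, Ren and Zhou (2012) and Wang and Allen (2021).

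## 2 Thresholded Jump Correlogram

We write $\|\cdot\|$ for the operator norm and $c,c_1,c_2,\dots$ for positive universal constants. The proofs appear in the Supplementary Materials.

**Assumption 1.** $X(0)\sim N(0,\Theta^{-1})$. Every node has an independent Poisson clock of rate one. When the clock of $k$ rings,
$$X_k\leftarrow-\sum_{l\ne k}\frac{\Theta_{kl}}{\Theta_{kk}}X_l+\frac{\xi}{\sqrt{\Theta_{kk}}},$$
with a fresh $\xi\sim N(0,1)$. We observe $X_O(t)$ for $0\le t\le T$.

Thus $T$ is the expected number of updates per node. An update almost surely changes the value, so the update times of observed nodes are visible.

Fix distinct $i,j\in O$. List the updates of these two nodes in time order. Couple the first with the second, the third with the fourth, and so on. Call a couple *mixed* if it contains one update of each node, and keep the first $n=\lfloor T/8\rfloor$ mixed couples. In the $m$th of them, let $s_m$ be the time between the two updates, and let $\Delta_{im},\Delta_{jm}$ be the jumps of $X_i$ and $X_j$.

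Given $\Lambda\ge1$ and an integer $K\ge1$, define
$$w(s)=2\Lambda\,e^{-(4\Lambda-2)s}\sum_{r=0}^{K-1}L_r(4\Lambda s),\qquad
\widehat R_{ij}=-\frac{2\sum_{m}w(s_m)\Delta_{im}\Delta_{jm}}{\big(\sum_m\Delta_{im}^2\,\sum_m\Delta_{jm}^2\big)^{1/2}},$$
where $L_r$ is the Laguerre polynomial of degree $r$. If there are fewer than $n$ mixed couples, set $\widehat R_{ij}=0$. The thresholded estimator is
$$\widetilde R_{ij}^{\,\tau}=\widehat R_{ij}\,\mathbf 1\{|\widehat R_{ij}|>\tau\}.$$

### 2.1 Graph Selection in the Presence of Hidden Variables

**Assumption 2.** $\|R\|\le\Lambda$.

**Assumption 3.** For distinct $i,j\in O$, either $R_{ij}=0$ or $|R_{ij}|\ge\kappa$.

Let $U$ be any $N\times N$ matrix with $U^\top U=R$. Its columns $u_k$ are linearly independent unit vectors. Put $Q_k=I-u_ku_k^\top$. In a product of these projections over a sequence of updates, later updates stand on the left. The *normalized jump* at an update of $k$ is $\sqrt{\Theta_{kk}}$ times the jump of $X_k$.

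All our results rest on the following description of the jumps.

**Lemma 1.** *Let Assumption 1 hold and fix the schedule of all updates. Mark finitely many of them, at times $t_1<\dots<t_n$ and nodes $k_1,\dots,k_n$, and let $Y$ be the vector of their normalized jumps. For $a<b$, let $\Phi_{ba}$ be the product of the $Q_k$ over the unmarked updates in $(t_a,t_b)$, and put*
$$G_{ba}=u_{k_b}^\top\Phi_{ba}u_{k_a}.$$
*Define $\Psi_{ba}$ in the same way, with the product over all updates in $(t_a,t_b)$. Set $G_{ba}=\Psi_{ba}=0$ for $a\ge b$, and let $D=I+G$. Then $Y$ is centered Gaussian and*
$$\operatorname{Cov}(Y)=D^{-1}+D^{-\top},\qquad D^{-1}=I-\Psi,\qquad\|D^{-1}\|\le2.$$
*In particular, $\operatorname{Var}(Y_a)=2$ and $\operatorname{Cov}(Y)\preceq4I$.*

The last bound holds however slowly the chain mixes, and it takes the place of a mixing assumption. The lemma also shows that the two jumps in a mixed couple have a covariance that tends to $-R_{ij}$ as their gap shrinks. The weight $w$ extrapolates to gap zero.

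**Proposition 1.** *Let Assumptions 1 and 2 hold, let $\varepsilon,\delta\in(0,1)$, and take $K=\lceil\log_5(8/\varepsilon)\rceil$. If*
$$T\ge c_1\Lambda\varepsilon^{-2}\log(e/\varepsilon)\log(p/\delta),$$
*then, with probability at least $1-\delta$, $|\widehat R_{ij}-R_{ij}|\le\varepsilon$ for all distinct $i,j\in O$.*

**Theorem 1.** *Let Assumptions 1–3 hold. Take $K=\lceil\log_5(24/\kappa)\rceil$ and $\tau=\kappa/2$. If*
$$T\ge c_2\Lambda\kappa^{-2}\log(e/\kappa)\log(p/\delta),$$
*then, with probability at least $1-\delta$, $\operatorname{sign}(\widetilde R^{\,\tau}_{ij})=\operatorname{sign}(\Theta_{ij})$ for all distinct $i,j\in O$.*

The factors $\Lambda$ and $\log(e/\kappa)$ both come from the extrapolation. No estimator can avoid either of them.

**Theorem 2.** *Let $p\ge2$, $\Lambda\ge2$ and $0<\kappa\le1/2$. Suppose an estimator recovers the graph on $O$ with probability at least $3/4$ under every model satisfying Assumptions 1–3. Then*
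$$T\ge\frac{\Lambda\,\log(e/\kappa)\,\log p}{400\,\kappa^2}.$$

### 2.2 Comparison: Trajectories Versus Independent Samples

The models in the proof of Theorem 2 all give $X_O$ the same stationary law. No number of independent samples can distinguish them, although Theorem 1 applies to each.

Assumption 2 need not limit the coupling between observed and hidden nodes, because $\|R\|\le\|R_{OO}\|+\|R_{HH}\|$. If the graphs within $O$ and within $H$ have degree at most $d$, we may take $\Lambda=2(d+1)$, whatever the edges between the two sets. For attractive models, and more generally walk-summable ones, we may take $\Lambda=2$ at any degree. On that class, Theorem 1 is within a factor $\log(e/\kappa)$ of the benchmark $\kappa^{-2}\log p$.

Theorems 1 and 2 show that arbitrary hidden nodes raise this benchmark by exactly the order $\Lambda\log(e/\kappa)$. The lower bound uses many densely connected hidden nodes. It does not settle the optimal rate for fully observed or bounded-degree models.

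## 3 Recovering the Hidden Variables

### 3.1 Identification of the Whole Model

A component of the graph that contains no observed node has no effect on the data. This is the only case that we exclude.

**Assumption 4.** Every hidden node is joined to an observed node by a path.

**Theorem 3.** *Let $\Theta$ and $\Theta'$ satisfy Assumptions 1 and 4, with the same observed set $O$ and hidden sets $H$ and $H'$. Let $T>0$. The two observed processes have the same law on $[0,T]$ if and only if $|H|=|H'|$ and $\Theta'$ is obtained from $\Theta$ by permuting the hidden variables and multiplying them by nonzero constants.*

In particular, any one coordinate of a connected model determines all of it.

The proof has three steps. The observed jumps are a countable mixture of Gaussians indexed by the hidden schedule, and the components of this mixture can be separated. Each component shows which hidden updates occurred at neighbors of $O$, so we can try to treat those neighbors as observed and continue outward. The obstacle is that interchangeable neighbors might trade identities whenever a deeper node updates. Uniqueness of the polar decomposition rules this out.

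### 3.2 Comparison to Diffusion Dynamics

Theorem 3 depends on the coordinates updating one at a time. The diffusion $dX=-\Theta X\,dt+\sqrt2\,dB$ has the same stationary law. But rotating its hidden coordinates leaves its observed law unchanged and, in general, alters the hidden graph. The random order of the Glauber updates makes the trajectory non-Gaussian and removes this ambiguity.

### 3.3 Extension: Recovery in Polynomial Time

Theorem 3 gives no rate. The next result is quantitative, and covers the usual situation in which few hidden variables act on many observed ones.

**Assumption 5.** $R_{OH}$ has full column rank, with smallest singular value at least $\sigma\in(0,1]$.

**Theorem 4.** *Let Assumptions 1 and 5 hold. There is an algorithm whose trajectory length and number of arithmetic operations are polynomial in $p,1/\sigma,1/\varepsilon,1/\delta$, with the following guarantee. With probability at least $1-\delta$, it finds $|H|$ and estimates every entry of $R$ within $\varepsilon$, up to a signed permutation of $H$.*

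All three blocks of $R$ may be dense. The final step of the algorithm is the standard whitening and diagonalization of a fourth-order cumulant (Comon, 1994; Anandkumar et al., 2014).

### 3.4 Practical Issues

The estimator $\widehat R_{ij}$ uses only the traces of $i$ and $j$, so different pairs may come from different recordings. It is invariant to the means and scales of the variables. Computing it for all pairs takes $O(p^2TK)$ operations in expectation. Any upper bound on $\|R\|$ may serve as $\Lambda$.

We do assume a stationary start. If the initial law has density at most $e^b$ with respect to the stationary law, failure probabilities grow by at most $e^b$. Theorem 1 then holds with $\log(p/\delta)+b$ in place of $\log(p/\delta)$. We make no claim for arbitrary initial states.

## 4 Conclusion

Under the Gaussian Glauber dynamics, hidden variables do not prevent graph selection. A thresholded pairwise statistic finds the observed graph at the minimax rate, and the observed law determines the entire connected model. It remains open to find the optimal trajectory length for estimating the hidden part, particularly when Assumption 5 fails, and to treat recordings made at a fixed frame rate.

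---

# Supplementary Materials

## A The Law of the Jumps

**Proof of Lemma 1.** Put $W=\sum_k\sqrt{\Theta_{kk}}X_ku_k$. Then $W(0)$ has covariance $UR^{-1}U^\top=I$. An update of $k$ has normalized jump $Y=\xi-u_k^\top W$, and it replaces $W$ by
$$W+Yu_k=Q_kW+\xi u_k.$$
This step preserves the law $N(0,I)$.

Let $W^\circ$ start at $W(0)$ and use the same noises, but skip the marked updates. The difference $W-W^\circ$ is multiplied by $Q_k$ at an unmarked update of $k$, and it increases by $Y_au_{k_a}$ at the marked update $a$. Hence
$$W(t_b-)=W^\circ(t_b)+\sum_{a<b}\Phi_{ba}u_{k_a}Y_a.$$
Substituting this in $Y_b=\xi_b-u_{k_b}^\top W(t_b-)$ gives
$$DY=\nu,\qquad \nu_b=\xi_b-u_{k_b}^\top W^\circ(t_b).\tag{1}$$

The process $W^\circ$ is independent of the marked noises. It has covariance $I$ at each time, and $\mathbb E[W^\circ(t_b)W^\circ(t_a)^\top]=\Phi_{ba}$ for $a<b$. Therefore $\operatorname{Cov}(\nu)=D+D^\top$ and $\operatorname{Cov}(\nu)\succeq I$. It follows that
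$$\operatorname{Cov}(Y)=D^{-1}(D+D^\top)D^{-\top}=D^{-1}+D^{-\top}.$$
Also $\|Dx\|\,\|x\|\ge x^\top Dx\ge\|x\|^2/2$ for every $x$, so $\|D^{-1}\|\le2$.

Finally, apply the covariance formula with only the updates $a<b$ marked. It gives $\operatorname{Cov}(Y_a,Y_b)=-\Psi_{ba}$. Since $D^{-1}$ is lower triangular with unit diagonal, $D^{-1}=I-\Psi$. ∎

We will also need the mean of a random product. For $J\subseteq V$, let $\Phi_s$ be the product of the $Q_k$ over the updates of nodes in $J$ during an interval of length $s$. Then
$$\mathbb E\,\Phi_s=e^{-|J|s}\sum_{r\ge0}\frac{s^r}{r!}\Big(\sum_{k\in J}Q_k\Big)^r=e^{-sA_J},\qquad A_J=\sum_{k\in J}u_ku_k^\top.\tag{2}$$
Moreover $0\preceq A_J\preceq UU^\top$, and $\|UU^\top\|=\|R\|$.

## B Thresholded Jump Correlogram

The Laguerre polynomials are orthonormal for $e^{-x}dx$ on $[0,\infty)$. They satisfy $|L_r(x)|\le e^{x/2}$ for $x\ge0$, and $\int_0^\infty e^{-zx}L_r(x)\,dx=(z-1)^r/z^{r+1}$ for $z>0$ (Szegő, 1975).

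**Lemma 2.** *Let $s$ be exponential with rate $2$, and put $v=2\Lambda K$. Then $|w|\le v$ and $\mathbb E\,w(s)^2\le v$. For $0\le\lambda\le\Lambda$,*
$$\big|\mathbb E[w(s)e^{-\lambda s}]-1\big|\le5^{-K}.$$

**Proof.** Write $\omega=4\Lambda\ge4$ and $P=\sum_{r<K}L_r$. Then $|w(s)|\le ve^{-(\omega/2-2)s}\le v$. Since $2\omega-2\ge\omega$, orthonormality gives
$$\mathbb E\,w(s)^2=\frac{\omega^2}2\int_0^\infty e^{-(2\omega-2)s}P(\omega s)^2\,ds\le\frac{\omega K}2=v.$$
With $q=\lambda/(\lambda+\omega)\le1/5$,
$$\mathbb E[w(s)e^{-\lambda s}]=\int_0^\infty\omega e^{-(\omega+\lambda)s}P(\omega s)\,ds=\sum_{r<K}(1-q)q^r=1-q^K.\qquad∎$$

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013) in the following form. If $Y$ is centered Gaussian with $\operatorname{Cov}(Y)\preceq4I$ and $M$ is symmetric, then
$$\mathbb P\big(|Y^\top MY-\mathbb E\,Y^\top MY|>t\big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\|M\|_F^2},\frac t{\|M\|}\Big\}\Big).\tag{3}$$

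**Proof of Proposition 1.** Fix $i,j$ and put $\eta=\varepsilon/8$. The updates of $i$ and $j$ form a Poisson process of rate $2$ with independent fair labels. By Chernoff's bound, the first $n$ mixed couples are complete by time $T$, except with probability $2e^{-cT}$. We may therefore analyze these couples on an infinite trajectory. By scale invariance, we may replace their jumps by the normalized jumps $Y_{im},Y_{jm}$.

*Bias.* Let $g_m=-\mathbb E[Y_{im}Y_{jm}\mid\text{all clocks}]$. By Lemma 1, $g_m$ equals $u_i^\top\Phi u_j$ or $u_j^\top\Phi u_i$, where $\Phi$ is the product over the updates inside the $m$th couple. None of these is an update of $i$ or $j$. In particular $|g_m|\le1$.

Whether a couple is mixed depends only on the labels, and the couples occupy disjoint intervals. So the pairs $(s_m,g_m)$ are independent and identically distributed, with $s_m$ exponential of rate $2$. By (2),
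$$\mathbb E[g_m\mid s_m]=u_i^\top e^{-s_mA}u_j,\qquad A=A_{V\setminus\{i,j\}}.$$
Applying Lemma 2 to the eigenvalues of $A$ gives
$$|\mathbb E[w(s_m)g_m]-R_{ij}|\le5^{-K}\le\eta.$$

*Randomness of the clocks.* The variables $w(s_m)g_m$ are bounded by $v$ and have second moment at most $v$. The variables $w(s_m)^2$ are bounded by $v^2$, with mean at most $v$ and second moment at most $v^3$. By Bernstein's inequality, except with probability $3e^{-cn\eta^2/v}$,
$$\Big|\frac1n\sum_mw(s_m)g_m-R_{ij}\Big|\le2\eta,\qquad\sum_mw(s_m)^2\le2nv.\tag{4}$$

*Gaussian randomness.* Fix clocks for which (4) holds. The couples are disjoint, so $\sum_mw(s_m)Y_{im}Y_{jm}=Y^\top MY$ for a symmetric $M$ with $\|M\|_F^2\le nv$ and $\|M\|\le v/2$. By Lemma 1 and (3), except with probability $6e^{-cn\eta^2/v}$,
$$\Big|-\frac1n\sum_mw(s_m)Y_{im}Y_{jm}-R_{ij}\Big|\le3\eta,\qquad\Big|\frac1{2n}\sum_mY_{km}^2-1\Big|\le\eta\quad(k=i,j).$$
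Since $|R_{ij}|\le1$, these bounds give $|\widehat R_{ij}-R_{ij}|\le4\eta/(1-\eta)\le\varepsilon$. A union bound over the pairs finishes the proof, because $v=O(\Lambda\log(e/\varepsilon))$. ∎

**Proof of Theorem 1.** Apply Proposition 1 with $\varepsilon=\kappa/3$. On a non-edge, $|\widehat R_{ij}|\le\kappa/3<\tau$. On an edge, $\widehat R_{ij}$ has the sign of $R_{ij}$ and magnitude at least $2\kappa/3>\tau$. ∎

## C The Lower Bound

We construct hidden variables that cancel the effect of an edge as quickly as possible. The cancellation profile is an exponential sum of the kind familiar from Müntz–Legendre systems (Borwein et al., 1994). Throughout this section,
$$K=1+\lfloor\log_8(1/(2\kappa))\rfloor,\qquad\lambda_l=\frac{l\Lambda}{4K}\quad(1\le l\le K).$$

**Lemma 3.** *There is a function $f(s)=\sum_{l=1}^K\alpha_le^{-\lambda_ls}$ with*
$$f(0)=\kappa,\qquad\rho:=\sum_l|\alpha_l|\le\frac12,\qquad\int_0^\infty f^2=\frac{4\kappa^2}{\Lambda(K+1)}.$$

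**Proof.** Put $\mu=\kappa/(2\sum_l\lambda_l)=4\kappa/(\Lambda(K+1))$. Define the $\alpha_l$ by the partial fraction expansion
$$\mu\Big(1-\prod_l\frac{z-\lambda_l}{z+\lambda_l}\Big)=\sum_l\frac{\alpha_l}{z+\lambda_l}.$$
Comparing the terms of order $1/z$ at infinity gives $\sum_l\alpha_l=\kappa$. Setting $z=\lambda_l$ gives $\int_0^\infty f(s)e^{-\lambda_ls}ds=\mu$ for every $l$. Hence $\int f^2=\mu\kappa$.

The residues satisfy
$$|\alpha_l|=2\mu\lambda_l\prod_{m\ne l}\frac{l+m}{|l-m|}=2\mu\lambda_l\cdot\frac12\binom{K+l}l\binom Kl\le2\mu\lambda_l\,8^{K-1},$$
where we used $\binom nk\le2^{n-1}$. Thus $\rho\le8^{K-1}\kappa\le1/2$. ∎

**Two models with $O=\{1,2\}$.** Fix an integer $M>\Lambda$ and put $\lambda_{K+l}=\lambda_l$. Take orthonormal vectors $o_1,o_2,e_1,\dots,e_{2K}$. For each $l\le2K$, add a further orthogonal subspace of dimension $M-1$. In it, choose unit vectors $z_{l1},\dots,z_{lM}$ that form a regular simplex centered at zero.

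Both models have $2KM$ hidden nodes, with vectors
$$u_{lm}=\sqrt{\lambda_l/M}\,e_l+\sqrt{1-\lambda_l/M}\,z_{lm}.$$
Then $A_He_l=\lambda_le_l$, and $A_H$ acts on the $l$th simplex subspace as the scalar $(M-\lambda_l)/(M-1)\in(0,2]$. So the hidden vectors form a basis of $\{o_1,o_2\}^\perp$.

The observed vectors are $u_i=\sqrt{1-\rho}\,o_i+\beta_i$, where
$$\beta_1=\sum_{l\le K}\sqrt{|\alpha_l|}\,e_l,\qquad
\beta_2=\begin{cases}\sum_{l\le K}\sqrt{|\alpha_l|}\,e_{K+l}&\text{in model }0,\\[2pt]\sum_{l\le K}\operatorname{sign}(\alpha_l)\sqrt{|\alpha_l|}\,e_l&\text{in model }1.\end{cases}$$

In each model, let $\Theta=R$ be the Gram matrix of these unit vectors. It is positive definite. We have $R_{12}=0$ in model 0 and $R_{12}=\kappa$ in model 1. The span of the $o_i$ and $e_l$ is invariant under $UU^\top$, so
$$\|R\|\le\max\{1+\kappa+\Lambda/4,\ 2\}\le\Lambda.$$
Since $o_i^\top W=\sqrt{1-\rho}\,X_i$, the stationary law of $X_O$ is $N(0,I/(1-\rho))$ in both models.

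**Lemma 4.** *The laws $P_0,P_1$ of the two observed trajectories satisfy*
$$\mathrm{KL}(P_1\|P_0)\le12\,T\int_0^\infty f^2+48\,T^2\Lambda/M.$$

**Proof.** Revealing all the clocks can only increase the divergence, and the clocks have the same law in both models. Fix them and mark the observed updates. The remaining data are $X_O(0)$ and $Y$.

Hidden updates leave the components of $W^\circ$ along $o_1,o_2$ unchanged, and the other components evolve independently of these two. So (1) becomes
$$DY+(1-\rho)\big(X_{k_b}(0)\big)_b=\zeta,\qquad\zeta_b=\xi_b-\beta_{k_b}^\top W^\circ(t_b),$$
where $\zeta$ is independent of $X_O(0)$. Its covariance is
$$\Omega=D+D^\top-(1-\rho)\big(\mathbf 1\{k_a=k_b\}\big)_{a,b}.$$
We have $\Omega\succeq I$, because the marked noises are independent of $W^\circ$.

Use subscripts for the two models, and put $F=D_1-D_0$. This matrix is strictly lower triangular, and $\Omega_1-\Omega_0=F+F^\top$. Since $\det D=1$, the conditional density of $Y$ given $X_O(0)$ is the $N(0,\Omega)$ density evaluated at the residual. If $\zeta$ is the residual computed in model 1, the residual computed in model 0 is $\zeta-FY$. The divergence given the clocks is therefore
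$$\mathrm{KL}\big(N(0,\Omega_1)\|N(0,\Omega_0)\big)-\mathbb E_1\big[\zeta^\top\Omega_0^{-1}FY\big]+\tfrac12\mathbb E_1\big[(FY)^\top\Omega_0^{-1}FY\big].$$

The first term is at most the symmetrized divergence, which equals
$$\tfrac12\operatorname{tr}\big(\Omega_0^{-1}(F+F^\top)\Omega_1^{-1}(F+F^\top)\big)\le\|F\|_F^2.$$
For the second term, $\mathbb E_1[Y\zeta^\top]=D_1^{-1}\Omega_1$ gives
$$\mathbb E_1\big[\zeta^\top\Omega_0^{-1}FY\big]=\operatorname{tr}(FD_1^{-1})+\operatorname{tr}\big(FD_1^{-1}(F+F^\top)\Omega_0^{-1}\big).$$
The first trace vanishes by triangularity. The other is at most $2\sqrt2\|F\|_F^2$ in absolute value, because $\|D_1^{-1}\|\le2$. The third term is at most $2\|F\|_F^2$, because $\operatorname{Cov}(Y)\preceq4I$. Averaging over the clocks,
$$\mathrm{KL}(P_1\|P_0)\le6\,\mathbb E\|F\|_F^2.\tag{5}$$

Now condition on the observed clocks alone. For $a<b$, the entry $F_{ba}$ is the difference between the two models' values of $\beta_{k_b}^\top\Phi_{ba}\beta_{k_a}$. By (2), its mean is $f(t_b-t_a)\mathbf 1\{k_a\ne k_b\}$.

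To bound its variance, let $x,y$ lie in the unit ball of the span of the $e_l$. By (2), the process $y^\top e^{-(s-t)A_H}\Phi_tx$ for $0\le t\le s$ is a bounded martingale of finite variation. At an update of the hidden node $k$, its squared jump is
$$\big(u_k^\top e^{-(s-t)A_H}y\big)^2\big(u_k^\top\Phi_{t-}x\big)^2\le\frac\Lambda M\big(\|\Phi_{t-}x\|^2-\|\Phi_tx\|^2\big).$$
These bounds telescope, so $\operatorname{Var}(y^\top\Phi_sx)\le\Lambda/M$. Thus $F_{ba}$ has conditional variance at most $4\Lambda/M$.

The expected number of pairs $a<b$ is $2T^2$. It follows that
$$\mathbb E\|F\|_F^2\le2T\int_0^\infty f^2+8T^2\Lambda/M,$$
and (5) gives the claim. ∎

**Proof of Theorem 2.** Let $m=\lfloor p/2\rfloor$. Let $\mathbb P_0$ consist of $m$ independent copies of model 0, with one isolated observed node added if $p$ is odd. For $1\le r\le m$, let $\mathbb P_r$ replace the $r$th copy by model 1. These models satisfy Assumptions 1–3 and have distinct graphs on $O$.

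Let $E_r$ be the event that the estimator returns the graph of $\mathbb P_r$. Since $\mathbb P_0(E_0)\ge3/4$, some $r\ge1$ has $\mathbb P_0(E_r)\le1/(4m)$, while $\mathbb P_r(E_r)\ge3/4$. By the data processing inequality and $3m\ge p\ge2$,
$$\mathrm{KL}(P_1\|P_0)=\mathrm{KL}(\mathbb P_r\|\mathbb P_0)\ge\tfrac34\log(3m)-\tfrac14\log4\ge\tfrac14\log p.$$
This holds for every $M$. Letting $M\to\infty$ in Lemma 4 and using Lemma 3, we obtain
$$\frac{48\,T\kappa^2}{\Lambda(K+1)}\ge\frac14\log p.$$
Finally, $K+1\ge\log_8(4/\kappa)\ge\log(e/\kappa)/\log8$ and $192\log8<400$. ∎

## D Identification of the Whole Model

Permuting and rescaling hidden variables clearly preserves the observed law. For the converse, suppose that the two observed laws agree. Primes refer to the second model.

A jump of $X_i$ has variance $2/\Theta_{ii}$, so $\Theta_{ii}=\Theta'_{ii}$ for $i\in O$. The normalized observed jumps therefore have the same law in both models. Add isolated hidden nodes to the smaller model so that $|H|=|H'|$. It suffices to show that $R$ and $R'$ agree on the nodes connected to $O$, up to a signed permutation of hidden nodes.

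Let $S\supseteq O$, and let $U_S$ be the matrix with columns $u_k$, $k\in S$. For a word $\ell=(\ell_1,\dots,\ell_n)$ with letters in $V\setminus S$, define its *$S$-signature* to be the array
$$\Gamma_{a,b}=U_S^\top Q_{\ell_b}\cdots Q_{\ell_{a+1}}U_S,\qquad0\le a\le b\le n.$$
Here $\Gamma_{a,a}=R_{SS}$. Let $\mathcal S_n(S)$ be the finite set of signatures of words of length $n$.

Call $S$ *matched* if, after a signed relabeling of the hidden nodes of the second model, we have $S\subseteq V'$ and $\mathcal S_n(S)=\mathcal S'_n(S)$ for every $n\ge0$. The case $n=0$ then says that $R_{SS}=R'_{SS}$.

**Lemma 5.** *The set $O$ is matched.*

**Proof.** Fix $n$. Condition on the observed updates in $[0,T]$ forming exactly $n+1$ successive sweeps through $O$, in a fixed order. Condition also on their times, and let $s_1,\dots,s_q$ be the gaps between successive observed updates.

By Lemma 1, $Y$ is then a mixture of centered Gaussians. Their covariances $\Sigma=D^{-1}+D^{-\top}$ depend only on the hidden words that fill the gaps. So, for both models together, they lie in a countable set $\mathcal C$ that does not depend on the times.

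Choose a vector $\theta$ such that $\Sigma\mapsto\theta^\top\Sigma\theta$ is injective on $\mathcal C$. Almost every $\theta$ has this property. We have
$$\mathbb E\cos(t\,\theta^\top Y)=\mathbb E\exp(-t^2\theta^\top\Sigma\theta/2).$$
By uniqueness of Laplace transforms, the law of $Y$ determines the law of $\Sigma$. The lower triangle of $\Sigma$ determines $D^{-1}$, and hence $G$. So $G$ has the same conditional law in both models, for almost every choice of times.

For a matrix $G_*$ and $r\in\mathbb Z_{\ge0}^q$, let $N_r(G_*)$ count the ways to fill each gap $a$ with a hidden word of length $r_a$ so that $G=G_*$. Then
$$\mathbb P(G=G_*\mid\text{times})=e^{-|H|\sum_as_a}\sum_rN_r(G_*)\prod_a\frac{s_a^{r_a}}{r_a!}.$$
The series converges everywhere, because $N_r(G_*)\le|H|^{\sum_ar_a}$. The series of the two models agree on a set of positive measure, so their coefficients agree.

Take $r$ to place one hidden letter between consecutive sweeps and none inside a sweep. The blocks of $G$ below the diagonal are then the matrices $\Gamma_{a,b}$ with $a<b$, and its diagonal blocks give $R_{OO}$. Hence $\mathcal S_n(O)=\mathcal S'_n(O)$. ∎

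**Lemma 6.** *Let $S$ be matched. Let $B$ and $B'$ be the sets of nodes outside $S$ that have a neighbor in $S$, in the two models. Then $|B|=|B'|$, and $S\cup B$ is matched by a relabeling that identifies $B'$ with $B$.*

**Proof.** For $k\notin S$ put $v_k=U_S^\top u_k$, so that $B=\{k\notin S:v_k\ne0\}$. Consider a word with letters $k_1,k_2,\dots$. Its signature satisfies
$$\Gamma_{a,a}-\Gamma_{a-1,a}=v_{k_a}v_{k_a}^\top,\tag{6}$$
$$\Gamma_{a-1,b}-\Gamma_{a,b}-\Gamma_{a-1,b-1}+\Gamma_{a,b-1}=\Psi_{ba}\,v_{k_b}v_{k_a}^\top\qquad(a<b),\tag{7}$$
where $\Psi_{ba}=u_{k_b}^\top Q_{k_{b-1}}\cdots Q_{k_{a+1}}u_{k_a}$. By (6), $B$ is empty exactly when $B'$ is. We may assume that neither is empty.

*Step 1: reading the neighbors.* Let $\ell=(\ell_1,\dots,\ell_n)$ be a word outside $S\cup B$, possibly empty. Insert a sweep through $B$, in a fixed order, at both ends and between its letters:
$$B\,\ell_1\,B\,\ell_2\cdots\ell_n\,B.$$
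Call the letters of this longer word $k_a$. Since $S$ is matched, some word $(k'_a)$ in the second model has the same $S$-signature.

By (6), $k'_a\in B'$ exactly when $k_a\in B$. Mark these positions, and choose signs $\epsilon_a$ with $\epsilon_av'_{k'_a}=v_{k_a}$. The unmarked letters of the second word form a word $\ell'=(\ell'_1,\dots,\ell'_n)$ outside $S\cup B'$.

By (7), $\Psi_{ba}=\epsilon_a\epsilon_b\Psi'_{ba}$ at the marked positions. Lemma 1 applies to any schedule, and gives $I+G=(I-\Psi)^{-1}$ on these positions. Therefore $G_{ba}=\epsilon_a\epsilon_bG'_{ba}$ as well.

For $0\le m\le n$, let $Z_m$ have columns $\epsilon_au'_{k'_a}$, where $a$ runs over the positions of the $m$th sweep. We have shown that
$$U_S'^{\top}Z_m=U_S^\top U_B,\qquad Z_m^\top Q'_{\ell'_m}\cdots Q'_{\ell'_{r+1}}Z_r=U_B^\top Q_{\ell_m}\cdots Q_{\ell_{r+1}}U_B\quad(r\le m).\tag{8}$$

Taking $r=m$ shows that the columns of $Z_m$ are linearly independent. Hence $|B|\le|B'|$. Exchanging the two models gives $|B|=|B'|$. Thus $Z_m=U'_{B'}P_m$ for a signed permutation matrix $P_m$.

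*Step 2: the permutation is the same in every sweep.* Write $Z_m=Z_{m-1}J$, where $J=P_{m-1}^\top P_m$ is orthogonal. Taking $r=m-1$ in (8) gives $J^\top E'=E$, where
$$E'=Z_{m-1}^\top Q'_{\ell'_m}Z_{m-1},\qquad E=U_B^\top Q_{\ell_m}U_B.$$
The kernel of $Q_{\ell_m}$ is spanned by $u_{\ell_m}$, which is not in the column span of $U_B$. So $E$ is positive definite, and likewise $E'$. Now $E^2=E^\top E=E'^2$. Uniqueness of the positive square root gives $E=E'$, and then $J=I$.

All the $P_m$ are therefore equal to one matrix $P$. Relabel $B'$ by $P$. By (8), the $B\times B$ blocks of the $(S\cup B)$-signatures of $\ell$ and $\ell'$ agree. The other blocks equal $R_{SS}$, $R_{SB}$ and $R_{BS}$ in both models, because $Q_kU_S=U_S$ for $k\notin S\cup B$. Hence $\ell$ and $\ell'$ have the same $(S\cup B)$-signature.

*Step 3: one permutation serves all words.* Say that $P$ *serves* $\ell$ if, after relabeling by $P$, the $(S\cup B)$-signature of $\ell$ occurs in the second model. By Step 2, every word is served by some $P$. If $P$ serves a word, it serves each contiguous subword, whose signature is a subarray.

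Suppose that each of the finitely many $P$ failed to serve some word. Then no $P$ would serve the concatenation of these words, which is impossible. So one $P$ gives $\mathcal S_n(S\cup B)\subseteq\mathcal S'_n(S\cup B)$ for every $n$.

The sizes of these finite sets do not depend on the relabeling. Exchanging the two models gives the reverse inequality between the sizes. The inclusions are therefore equalities. ∎

**Proof of Theorem 3.** Start from Lemma 5 and apply Lemma 6 until $B$, and hence $B'$, is empty. The final set $S$ consists of exactly the nodes connected to $O$, in each model, and $R_{SS}=R'_{SS}$. By Assumption 4, these are all the nodes of the original models. ∎

## E Recovery in Polynomial Time

Let $v_k$, $k\in H$, be the columns of $R_{OH}$. Assumption 5 gives $|H|\le p$, and so $\|R\|\le2p$. Define
$$M_2=R_{OH}R_{HO},\qquad M_3=R_{OH}R_{HH}R_{HO},\qquad M_4=\sum_{k\in H}v_k^{\otimes4}.$$
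All constants implicit in $O(\cdot)$ below are universal.

**Lemma 7.** *Let $0<s\le1/(4p)$. With probability at least $1-\delta/2$, all entries of $R_{OO},M_2,M_3,M_4$ can be estimated within $O(p^3s)$. The trajectory length and the running time are polynomial in $p,1/s,1/\delta$.*

**Proof.** Fix $(i_1,\dots,i_4)\in O^4$ and $t\in\{s,2s\}$. Divide time into windows, each made of three pieces of lengths $s^3,t,s^3$. Call a window *usable* if its only observed updates are $i_1,i_2$ in the first piece and $i_3,i_4$ in the last, in that order. Windows are usable independently, each with probability at least $s^{12}/(4e)$.

For the four normalized jumps in a usable window, put
$$Z=(Y_1+R_{i_1i_2}Y_2,\ Y_2,\ Y_3,\ Y_4+R_{i_3i_4}Y_3).$$
Let $\Gamma=U_O^\top\Phi_tU_O$, where $\Phi_t$ is the product over the hidden updates in the middle piece.

Except on an event of probability at most $2ps^3$, independent of $\Gamma$, the end pieces contain no hidden update. In that case, inverting the block triangular matrix $D$ in Lemma 1 gives
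$$\mathbb E[Z_aZ_b\mid\text{clocks}]=-\Gamma_{i_bi_a}\qquad(a\le2<b),$$
while the conditional covariances of $(Z_1,Z_2)$ and of $(Z_3,Z_4)$ are constants. On every event, the conditional moments of $Z$ of order at most four are $O(1)$. Wick's formula now gives, up to errors $O(ps^3)$,
$$-\mathbb E Z_1Z_3=\mathbb E\,\Gamma_{i_3i_1},$$
$$\operatorname{cum}(Z_1,Z_2,Z_3,Z_4)=\operatorname{Cov}(\Gamma_{i_3i_1},\Gamma_{i_4i_2})+\operatorname{Cov}(\Gamma_{i_4i_1},\Gamma_{i_3i_2}).$$

By (2) and $\|A_H\|\le p$, we have, entrywise,
$$g(t):=\mathbb E\,\Gamma=R_{OO}-tM_2+\tfrac12t^2M_3+O(p^3t^3).$$
The matrix $\Gamma-R_{OO}$ is zero when the middle piece has no hidden update, and it is $-v_kv_k^\top$ when the only one is at $k$. Two or more updates have probability at most $p^2t^2$. So each covariance above equals $t(M_4)_{i_1i_2i_3i_4}+O(p^2t^2)$. Consequently, up to errors $O(p^3s)$,
$$M_2=\frac{R_{OO}-g(s)}s,\qquad M_3=\frac{g(2s)-2g(s)+R_{OO}}{s^2},\qquad (M_4)_{i_1i_2i_3i_4}=\frac{\operatorname{cum}(Z)\big|_{t=s}}{2s}.$$

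It remains to estimate $R_{OO}$, and the moments of $Y$ of orders two and four, within $O(s^3)$. Proposition 1 with $\Lambda=2p$ handles $R_{OO}$. For a moment of $Y$, average the corresponding monomial over $n$ usable windows.

Given the clocks, this average has variance $O(1/n)$. This follows from Lemma 1 and the Gaussian Poincaré inequality, $\operatorname{Var}\phi(Y)\le\|\operatorname{Cov}(Y)\|\,\mathbb E\|\nabla\phi(Y)\|^2$. The conditional mean of each term depends only on the updates in its own window. These means are therefore bounded, independent and identically distributed, and they also contribute variance $O(1/n)$.

Chebyshev's inequality and a union bound over the $O(p^4)$ moments show that $n=O(p^4s^{-6}/\delta)$ suffices. By Chernoff's bound, a trajectory of polynomial length contains this many usable windows of every type. The unknown scales of the jumps are obtained to relative error $O(s^3)$ from the same second moments, because $\mathbb E Y_a^2=2$. ∎

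**Proof of Theorem 4.** We first describe the algorithm on exact moments. Put $\psi(x)=\min\{x/\sigma^3,x^{-1/2}\}$ for $x>0$, and $\psi(x)=0$ otherwise. Let $J=\psi(M_2)$. The nonzero eigenvalues of $M_2$ are at least $\sigma^2$, so the vectors $q_k=Jv_k$ are orthonormal.

Draw a $p\times p$ matrix $\Xi$ with independent standard Gaussian entries. Contract two indices of $M_4$ with $J\Xi J$, and multiply the result by $J$ on both sides. This gives
$$E=\sum_{k\in H}g_k\,q_kq_k^\top,\qquad g_k=q_k^\top\Xi q_k.$$
The $g_k$ are independent standard Gaussians. Put $\gamma=\delta/(4p^2)$. By a union bound and Markov's inequality, with probability at least $1-\delta/2$ the numbers $0,(g_k)_{k\in H}$ are pairwise at least $\gamma$ apart and $\|\Xi\|_F\le2p/\sqrt\delta$.

On this event, exactly $|H|$ eigenvalues of $E$ exceed $\gamma/2$ in absolute value, and their unit eigenvectors are $\pm q_k$. We recover the remaining blocks from
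$$v_k=M_2Jq_k,\qquad R_{kl}=q_k^\top JM_3Jq_l\quad(k,l\in H).$$

Now run the same steps on the estimates from Lemma 7, symmetrizing the estimated matrices. The function $\psi$ is $\sigma^{-3}$-Lipschitz. It is therefore $\sigma^{-3}$-Lipschitz on symmetric matrices in the Frobenius norm (Bhatia, 1997). All other operations before the diagonalization are products of arrays with polynomially bounded norms. So the estimate of $E$ has operator norm error $\eta\le s\cdot\operatorname{poly}(p,1/\sigma,1/\delta)$.

If $\eta<\gamma/4$, Weyl's inequality shows that the threshold $\gamma/2$ still selects exactly $|H|$ eigenvalues. By the Davis–Kahan theorem, their unit eigenvectors are within $3\eta/\gamma$ of the $\pm q_k$ (Yu et al., 2015). The last two formulas enlarge the error by another polynomial factor. Taking $s=\varepsilon/\operatorname{poly}(p,1/\sigma,1/\delta)$ completes the proof. ∎
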